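# Freezing Has a Price: The Optimal Wall-Clock Rate of Collaborative Training with Frozen and Pruned Segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A resource-limited client in the Co-S²P framework trains some segments of a model, freezes others and prunes the rest, at its own speed. We ask how fast any method can learn the whole model from such clients. We consider smooth strongly convex losses that share a stationary model, with arbitrary fixed masks, condition numbers, computation times and latencies. The best convergence exponent is described by one linear inequality per client. For quadratic losses the description is exact with pipelined clients, and within a factor $1+2\kappa^{-1/2}$ otherwise, where $\kappa$ is the smallest condition number. For general losses a different explicit description is accurate to a factor $1+O(\kappa^{-1/4})$. When clients freeze only blocks shallower than those they train, as in Co-S²P, we obtain the exact exponent for both classes, and it does not depend on latency. The lower bounds hold for all deterministic methods.

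**Index Terms:** Collaborative learning, structured pruning, frozen parameters, oracle complexity.

## I. Introduction

Large models are often trained on devices that can hold only part of them. In the Co-S²P framework of Li et al. [1], a client freezes the shallow blocks, trains segments in a window of blocks, and prunes the deep blocks. The server merges the results segment by segment, without waiting for the slowest device.

The analysis in [1] counts rounds and summarizes the masks by the minimum covering number $N^*$, the least number of clients training a segment. That number does not distinguish frozen segments from pruned ones. Yet a frozen segment still enters the forward pass, so its error corrupts the gradient of the segments being trained. This suggests a question: *given who trains, freezes and prunes each segment, and how slow each client is, what is the fastest possible convergence in wall-clock time?*

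There are three obstacles. (1) *Non-conservative updates.* Masked gradients of different losses need not add up to a gradient, so standard acceleration theory does not apply. (2) *Circulating errors.* One client's output is another's frozen input, and each transfer has its own delay. (3) *Unrestricted servers.* A lower bound must allow the server to treat every client's report separately.

We reduce the question to a trade-off for a single client, between its speed and the frozen error it can tolerate. Linear programming duality then combines the clients. A solution of one system of inequalities yields a hard instance, and a solution of the alternative system yields aggregation weights. Our contributions are the following.

- For quadratic losses we find the trade-off in closed form, and hence the minimax exponent for every mask pattern (Theorem 1).
- For general smooth strongly convex losses we determine the exponent within a factor 7 always, and with the sharp constant as $\kappa\to\infty$ (Theorem 2). The trade-off has two regimes and differs from the quadratic one.
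- For the layered masks of [1] we give the exact exponent of both classes at all condition numbers (Theorem 3).
- All upper bounds come from local momentum combined with a fixed weighted average on the server.

## II. Related Work

**Submodel and Partial Training.** HeteroFL [2] and FedRolex [3] assign submodels according to device capacity. Zhou et al. [4] and Li et al. [1] prove upper bounds in terms of minimum coverage. These concern nonconvex stochastic problems and are not directly comparable with ours. FedPLT [5] analyzes fixed frozen masks for strongly convex losses under an additional gradient-alignment assumption. We need no such assumption, and we also prove lower bounds.

**Asynchronous Training.** Contraction conditions for asynchronous iterations are classical [6], and our aggregation proof is a small-gain argument [7]. With one delayed full gradient, the optimal order of complexity is known [8], and DREAM [9] attains it up to logarithms without idling. Tyurin et al. [10] find optimal time complexities for stochastic workers with unequal computation and communication times. The workers in [8]–[10] differentiate the entire model. Our pair of linear systems has the form of von Neumann's growth model [11].

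**Exact Convergence Factors.** For one client with nothing frozen, the optimal factor per step is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ on quadratics [12], [13]. In general it is $1-1/\sqrt\kappa$, by the triple momentum method [14] and the lower bound of Drori and Taylor [15]. These are the endpoints of our two trade-offs. Our general solver extends [14] and uses an inequality of Lessard, Recht and Packard [16], which Cyrus et al. [17] used to trade speed for robustness to gradient errors. Our nonquadratic hard function adds a frozen input to a chain in the style of [15]. Azizian et al. [18] use the optimality of momentum for elliptic spectra to accelerate games. The quadratic factor in Corollary 1 has that elliptic form, but their lower bounds concern oblivious methods acting on a single vector field.

## III. Problem Formulation

The model $w=(w^1,\dots,w^K)$ has $K$ segments in $\mathbb R^d$, and $w^A$ collects the segments in a set $A$. Client $n\in[N]$ trains a nonempty set $S_n$, freezes a disjoint set $F_n$, and prunes the rest. Every segment is trained by some client. The loss $f_n(u,v)$ depends on the trainable part $u$ and the frozen part $v$. It is scaled to be 1-smooth and is $\mu_n$-strongly convex, with $\kappa_n=1/\mu_n>1$. Put

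$$\beta_n=\ln\frac{\sqrt{\kappa_n}+1}{\sqrt{\kappa_n}-1},\qquad\text{so that}\qquad \cosh\beta_n=\frac{1+\mu_n}{1-\mu_n},\quad \sinh\beta_n=\frac{2\sqrt{\mu_n}}{1-\mu_n}.$$

Time runs in integer ticks. A query launched by client $n$ at tick $t\ge0$ returns $\nabla_uf_n(u,v)$ at tick $t+\tau_n$, where $\tau_n\ge1$. The part $u$ is chosen at tick $t$. The part $v$ comes from the server and is chosen at tick $t-\ell_n$, where $\ell_n\ge0$ is the round-trip latency. We write $\kappa=\min_n\kappa_n$ and $\bar\ell=\max_n\ell_n$.

A *method* is any deterministic rule for making these choices and producing an output $w(T)$. Each choice may use all answers returned by its tick. A *sequential* client has at most one query in progress. A *pipelined* client may launch one at every tick. The two notions coincide when $\tau_n=1$.

The residual of a reference model $w_*$ is

$$\delta=\max_n\|\nabla_uf_n(w_*^{S_n},w_*^{F_n})\|.$$

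It includes both data heterogeneity and pruning bias. Let $\mathcal G$ be the class of all losses as above, and $\mathcal Q$ the quadratic ones. For either class $\mathcal C$, define

$$\mathcal E_{\mathcal C}(T)=\sup_d\ \inf_{\text{method}}\ \sup_{f_n\in\mathcal C,\ \delta=0,\ \|w_*\|\le1}\|w(T)-w_*\|,\qquad s^*_{\mathcal C}=\liminf_{T\to\infty}\frac{-\ln\mathcal E_{\mathcal C}(T)}{T}.$$

Our goal is to determine the minimax exponent $s^*_{\mathcal C}$.

## IV. Framework Design

The framework is tuned to a target exponent $s>0$. Each client keeps its own trainable variables and reads only its frozen segments from the server.

### A. Local Momentum with Frozen Inputs

Fix a client, drop its index, and set $\sigma=s\tau$ and $r=e^{-\sigma}$. A local solver receives frozen inputs $\hat v_0=0,\hat v_1,\dots$. Step $k\ge0$ makes one query and outputs $z_{k+1}$. We take $z_0=0$, and all variables with index $-1$ are zero.

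**Algorithm 1 (quadratic losses).** With $\omega=e^{-\beta}$, run Polyak's heavy ball:

$$z_{k+1}=z_k-(1+\omega)^2\nabla_uf(z_k,\hat v_k)+\omega^2(z_k-z_{k-1}).$$

**Algorithm 2 (general losses).** Choose $c\in[1-r^2,1]$. Put $h=1-c$, and let $\nu\in[0,1)$ solve $2\nu/(1+\nu^2)=h/r$. Iterate

$$u_k=\frac{hy_{k-1}+(c-\mu)z_k}{1-\mu},\qquad v_k=hv_{k-1}+\frac{c}{1-\nu r}(\hat v_k-\nu r\hat v_{k-1}),$$

$$g_k=\nabla_uf(u_k,v_k),\qquad y_k=u_k-g_k,\qquad z_{k+1}=\frac{(c-\mu)z_k+2\mu u_k-2g_k}{c+\mu}.$$

The filter producing $v_k$ uses no gradients, so the server can run it.

### B. Asynchronous Segment-Wise Aggregation

Each client has a fixed weight $\gamma_n\ge0$, specified in Lemma 3. Clients of weight zero are not used. Let $z_n(t)$ be the latest output of client $n$, initially zero. The server maintains

$$w^i(t)=\frac1{Y_i}\sum_{n:\,i\in S_n}\gamma_nz_n^i(t),\qquad Y_i=\sum_{n:\,i\in S_n}\gamma_n,\tag{1}$$

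with $w(t)=0$ for $t\le0$. For $k\ge1$ the inputs are as follows.

- A pipelined client runs $\tau$ interleaved copies of its solver. Copy $o\in\{0,\dots,\tau-1\}$ launches step $k$ at $t=o+k\tau$, with $\hat v_k=w^F(t-\ell)$.
- A sequential client launches step $k$ at tick $k\tau$. Its input is the average of $w^F(t-\ell)$ over $(k-1)\tau\le t<k\tau$, with weights proportional to $e^{2st}$.

## V. Convergence Analysis

We begin with the quantity that governs the exponent.

**Definition 1 (Blocking exponent).** Let

$$\psi_n^{\mathcal Q}(\sigma)=\sinh\big((\beta_n-\sigma)_+\big),\qquad \psi_n^{\mathcal G}(\sigma)=\sinh\beta_n\cdot\Phi(\sqrt{\kappa_n}\,\sigma),$$

where

$$\Phi(\zeta)=\begin{cases}1-\zeta/\sqrt2,&0\le\zeta\le1/\sqrt2,\\ \sqrt{(1-\zeta^2)_+/2},&\zeta\ge1/\sqrt2.\end{cases}$$

Then $\Lambda_{\mathcal C}$ is the least $s\ge0$ for which some probability vector $p$ on the segments satisfies

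$$p(F_n)\ \ge\ e^{-2s\ell_n}\,\psi_n^{\mathcal C}(s\tau_n)^2\,p(S_n)\qquad\text{for every client }n.\tag{2}$$

The coefficients in (2) are continuous, nonincreasing in $s$ and eventually zero. The feasible values of $s$ therefore form a closed half-line, and $\Lambda_{\mathcal C}$ can be computed by bisection and linear programming.

**Theorem 1 (Quadratic losses).** For pipelined clients, $s^*_{\mathcal Q}=\Lambda_{\mathcal Q}$. For sequential clients,

$$\frac{\Lambda_{\mathcal Q}}{1+2\kappa^{-1/2}}\le s^*_{\mathcal Q}\le\Lambda_{\mathcal Q}.$$

In both cases $\mathcal E_{\mathcal Q}(T)\ge e^{-\Lambda_{\mathcal Q}(T+\bar\ell)}$ for every $T$.

**Theorem 2 (General losses).** For either kind of client, $\Lambda_{\mathcal Q}/7\le s^*_{\mathcal G}\le\Lambda_{\mathcal Q}$. Moreover, there are absolute constants $C_0,\kappa_0$ such that, for $\kappa\ge\kappa_0$,

$$\frac{\Lambda_{\mathcal G}}{1+4\kappa^{-1/2}}\le s^*_{\mathcal G}\le\frac{\Lambda_{\mathcal G}}{1-C_0\kappa^{-1/4}}.$$

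Call the masks *layered* if the segments can be assigned depths so that each client's frozen segments are strictly shallower than all its trainable ones. Any fixed assignment of the masks of [1] is layered.

**Theorem 3 (Layered masks).** For layered masks and either kind of client,

$$s^*_{\mathcal Q}=\min_i\max_{n:\,i\in S_n}\frac{\beta_n}{\tau_n},\qquad s^*_{\mathcal G}=\min_i\max_{n:\,i\in S_n}\frac{-\ln(1-\kappa_n^{-1/2})}{\tau_n}.$$

**Remark 1 (Meaning of the inequalities).** The vector $p$ distributes the remaining squared error over the segments. Inequality (2) says that client $n$ sees too much frozen error to improve its trainable segments faster than $e^{-st}$. If $\Lambda_{\mathcal Q}=0$, no method reduces the worst-case error at all.

**Remark 2 (Impact of stragglers).** A client with $s\tau_n\ge\beta_n$ imposes no constraint in (2), so it cannot help to reach exponent $s$. Latency enters only through frozen segments. For layered masks it does not affect the exponent, and only the best client on each segment matters, whatever $N^*$ is.

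**Remark 3 (Impact of heterogeneity).** The upper bounds do not require $\delta=0$. For every $s>0$ below the attainable exponents stated above, and every reference model, the framework satisfies

$$\|w(T)-w_*\|\le C\big(e^{-sT}\|w_*\|+\delta\big).\tag{3}$$

Throughout, $C$ may depend on $s$, the masks, and the client and solver parameters. It does not depend on $d$, the horizon, the losses or $w_*$.

### A. Tolerance of the Local Solvers

For a sequence $a$, write $\|a\|_k^2=\sum_{j=0}^ke^{2\sigma j}\|a_j\|^2$. Given any $v_*$, let $u_*=\arg\min_uf(u,v_*)$ and $R=\|(u_*,v_*)\|$. A solver has *tolerance* $\psi>0$ at rate $\sigma$ if, for all losses in the class, all $v_*$, all inputs and all $k$,

$$\|z-u_*\|_{k+1}\le\psi^{-1}\|\hat v-v_*\|_k+CR.\tag{4}$$

Both recursions commute with translations and ignore terms of $f$ that are linear in $v$. In the next two proofs we may therefore assume that $(u_*,v_*)=0$, $f(0)=0$ and $\nabla f(0)=0$, with initial values of norm at most $R$. Write $\epsilon=\sqrt\mu$.

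**Lemma 1.** On quadratics, Algorithm 1 has tolerance $\sinh(\beta-\sigma)$ for $0<\sigma<\beta$.

*Proof.* Let $H$ be the Hessian. The matrix $\cosh\beta\,I-\frac2{1-\mu}H$ is a symmetric contraction. Its trainable rows $[J\ \ B]$ thus satisfy $J=J^\top$ and $J^2+BB^\top\preceq I$. Since $(1+\omega)^2=4\omega/(1-\mu)$, the recursion is

$$z_{k+1}=2\omega(Jz_k+B\hat v_k)-\omega^2z_{k-1}.$$

With zero input, $\omega^{-k}z_k$ obeys the Chebyshev recurrence in $J$. The initial values therefore contribute $O((k+1)\omega^kR)$, which has weighted norm at most $CR$.

The input contributes a strictly causal convolution. Its transfer function at $e^{-\sigma+\mathrm i\vartheta}$ is $(\cosh(\xi+\mathrm i\vartheta)I-J)^{-1}B$, where $\xi=\beta-\sigma$. For $\lambda\in[-1,1]$,

$$|\cosh(\xi+\mathrm i\vartheta)-\lambda|^2=(\lambda\cosh\xi-\cos\vartheta)^2+(1-\lambda^2)\sinh^2\xi.$$

Together with $BB^\top\preceq I-J^2$, this bounds the norm of the transfer function by $1/\sinh\xi$. Parseval's identity gives (4). ∎

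**Lemma 2.** Algorithm 2 has tolerance $\Gamma$ whenever

$$\Gamma^2:=\frac{r^2(c+\mu)^2-(c-\mu)^2}{(1-\mu)^2c^2}\cdot\frac{(1-\nu r)^2}{1+\nu^2}>0.$$

In particular:

- (a) $c=1-r^2$ gives a positive tolerance if $r>1-\epsilon$;
- (b) $c=1$ gives $\Gamma^2=r^2\cosh^2\beta-1$;
- (c) if $\epsilon\le1/2$ and $\zeta=(1+\epsilon)^2\sigma/\epsilon<1$, some $c$ gives $\Gamma\ge\sinh\beta\cdot\Phi(\zeta)$.

*Proof.* Put $x_j=(u_j,v_j)$, $P_j=\nabla f(x_j)-\mu x_j$ and $Q_j=x_j-\nabla f(x_j)$, with $Q_{-1}=0$. We use the inequality from [16],

$$\sum_{j=0}^kr^{-2j}\langle P_j,Q_j-hQ_{j-1}\rangle\ge0.\tag{5}$$

To verify it, let $V_j=(1-\mu)\big(f(x_j)-\frac\mu2\|x_j\|^2\big)-\frac12\|P_j\|^2$ and $V_{-1}=0$. The function $f-\frac\mu2\|\cdot\|^2$ is convex and $(1-\mu)$-smooth. Its interpolation inequalities among $0,x_j,x_{j-1}$ give

$$V_j\ge0,\qquad\langle P_j,Q_j\rangle\ge V_j,\qquad\langle P_j,Q_j-Q_{j-1}\rangle\ge V_j-V_{j-1}.$$

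As $0\le h\le r^2$, each inner product in (5) is at least $V_j-r^2V_{j-1}$, and the sum telescopes.

*Trainable coordinates.* For $j\ge1$, the vectors $Q_j^u-hQ_{j-1}^u=y_j-hy_{j-1}$ and $P_j^u$ have sum $(c-\mu)z_j$ and difference $(c+\mu)z_{j+1}$. Four times their inner product is therefore $(c-\mu)^2\|z_j\|^2-(c+\mu)^2\|z_{j+1}\|^2$. Since $x_0,z_0,z_1$ have norm at most $CR$, four times the trainable part of (5) is at most

$$CR^2-\big[r^2(c+\mu)^2-(c-\mu)^2\big]\|z\|_{k+1}^2.\tag{6}$$

*Frozen coordinates.* On sequences indexed by $0,\dots,k$, let $(\mathsf Da)_j=a_{j-1}$, with $(\mathsf Da)_0=0$. Set $M=I-(h/r)\mathsf D$, $U=I-\nu\mathsf D$, $\bar P_j=r^{-j}P_j^v$ and $\bar v_j=r^{-j}v_j$. The frozen part of (5) equals

$$(1-\mu)\langle\bar P,M\bar v\rangle-\langle\bar P,M\bar P\rangle.$$

The choice of $\nu$ gives $\|U^\top\bar P\|^2\le(1+\nu^2)\langle\bar P,M\bar P\rangle$. The filter gives $M\bar v=\frac c{1-\nu r}U\tilde v$ with $\tilde v_j=r^{-j}\hat v_j+\nu^je$, where a vector $e$ of norm at most $CR$ corrects index 0. Maximizing over $\|U^\top\bar P\|$ shows that four times the frozen part is at most

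$$\frac{(1-\mu)^2c^2(1+\nu^2)}{(1-\nu r)^2}\big(\|\hat v\|_k+CR\big)^2.\tag{7}$$

By (5), the sum of (6) and (7) is nonnegative. This proves (4) with $\psi=\Gamma$.

*Choice of $c$.* The bracket in (6) equals $4c\mu-(1-r^2)(c+\mu)^2$. For $c=1-r^2$ it is positive exactly when $c+\mu<2\epsilon$, which gives (a). For (b), note that $\nu=0$.

For (c), take $c=\epsilon\hat c$ with $\hat c=\max\{\sqrt2,2\zeta\}$. Then $1-r^2\le2\sigma\le c\le1$ and $\mu\le\epsilon c$, so the bracket is at least $4c\mu(1-\zeta\hat c/2)$. Also,

$$\frac{(1-\nu r)^2}{1+\nu^2}=c-\frac{\nu^2(1-r^2)}{1+\nu^2}\ge c-\sigma\ge c\,(1-\zeta/\hat c).$$

Finally, $(1-\zeta\hat c/2)(1-\zeta/\hat c)=\Phi(\zeta)^2$. ∎

### B. Combining the Clients

**Lemma 3.** Let $s>0$. Suppose that each client has a solver of tolerance $\psi_n$ at rate $s\tau_n$, or else $\psi_n=0$. Put $b_n=e^{-s\ell_n}\psi_n$ for pipelined clients and $b_n=e^{-s(\ell_n+\tau_n)}\psi_n$ for sequential ones. If no probability vector satisfies $p(F_n)\ge b_n^2p(S_n)$ for all $n$, then there are weights for which (3) holds.

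*Proof.* By the minimax theorem there are $\pi_n\ge0$ with

$$\sum_{n:\,i\in S_n}\pi_nb_n^2>\sum_{n:\,i\in F_n}\pi_n\qquad\text{for every }i.$$

Take $\gamma_n=\pi_nb_n^2$ and discard the clients of weight zero. Then $Y_i>0$, and for some $\lambda\in(0,1)$,

$$\sum_{n:\,i\in F_n}\gamma_n/b_n^2\le\lambda^2Y_i\qquad\text{for every }i.\tag{8}$$

For a signal in time, write $[a]^2=\sum_{t=0}^Te^{2st}\|a(t)\|^2$. Apply (4) with $v_*=w_*^{F_n}$. Strong convexity gives $\|u_*-w_*^{S_n}\|\le\delta/\mu_n$. We claim that

$$[z_n-w_*^{S_n}]\le b_n^{-1}[w^{F_n}-w_*^{F_n}]+C(\|w_*\|+e^{sT}\delta).\tag{9}$$

For a pipelined client, multiply (4) for copy $o$ by $e^{so}$ and combine the copies by Minkowski's inequality. The delay contributes the factor $e^{s\ell_n}$.

For a sequential client, let $W=\sum_{o=0}^{\tau-1}e^{2so}$. Holding each output for $\tau$ ticks multiplies its weight by $W$. On the input side, Jensen's inequality gives, for $k\ge1$,

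$$We^{2\sigma k}\|\hat v_k-v_*\|^2\le e^{2\sigma}\sum_{t=(k-1)\tau}^{k\tau-1}e^{2st}\|w^F(t-\ell)-v_*\|^2.$$

This accounts for the extra factor $e^{s\tau_n}$ and proves (9).

Now let $X^2=\sum_iY_i[w^i-w_*^i]^2$. Jensen's inequality in (1) gives $X^2\le\sum_n\gamma_n[z_n-w_*^{S_n}]^2$. By (8), (9) and Minkowski's inequality,

$$X\le\lambda X+C(\|w_*\|+e^{sT}\delta).$$

Rearranging and keeping only the term $t=T$ gives (3). ∎

### C. Hard Losses for One Client

**Definition 2 (Ladder).** Let $\sigma>0$, $r=e^{-\sigma}$ and $b\ge0$. Consider square-summable sequences $u,v$ indexed by $j\ge-m$, for some integer $m\ge0$. A *$(\sigma,b)$-ladder* is a 1-smooth, $\mu$-strongly convex function $f(u,v)$ with two properties.

1. Its minimizer $x_*$ is $u_j=r^j$, $v_j=br^j$.
2. For each $k\ge1$, if $u_j=v_j=0$ for all $j\ge k$, then $\partial f/\partial u_j=0$ for all $j>k$.

**Lemma 4.** A quadratic $(\sigma,b)$-ladder exists whenever $b\ge\sinh((\beta-\sigma)_+)$.

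*Proof.* Write $b=\sinh\xi$, so that $\xi+\sigma\ge\beta$. On $\ell^2(\mathbb Z)$, let $(\mathsf Da)_j=a_{j-1}$ and $A_\pm=(\mathsf D\pm\mathsf D^{-1})/2$. Define

$$J=\frac{A_+}{\cosh\xi},\qquad B=A_-+\tanh\xi\,A_+,\qquad E=\begin{pmatrix}J&B\\B^\top&-J\end{pmatrix}.$$

The blocks commute and $J^2+BB^\top=A_+^2-A_-^2=I$, so $E^2=I$. Compress $E$ to the indices $j\ge0$ and put

$$H=\frac{1+\mu}2\Big(I-\frac E{\cosh(\xi+\sigma)}\Big).$$

Then $\mu I\preceq H\preceq I$. For $j\ge1$,

$$(Ex_*)^u_j=r^j\Big[\frac{\cosh\sigma}{\cosh\xi}+\sinh\xi\,(\sinh\sigma+\tanh\xi\cosh\sigma)\Big]=r^j\cosh(\xi+\sigma),$$

so $(Hx_*)^u_j=0$. The blocks of $H$ are tridiagonal. Hence $\frac12\langle x-x_*,H(x-x_*)\rangle$ is a ladder. ∎

**Lemma 5.** There is an absolute constant $C_0$ such that a $(\sigma,b)$-ladder exists in each of these cases:

- (a) $r\le1-\epsilon$ and $b\ge0$;
- (b) $\epsilon$ is below an absolute constant and $b\ge\sinh\beta\cdot\Phi(\zeta)$, where $\zeta=(1-C_0\sqrt\epsilon)\sigma/\epsilon$.

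*Proof. Construction.* Fix an integer $m\ge1$ and numbers $\theta\ge0$ and $0\le q<1/r$. For a sequence $\alpha$ indexed by $j\ge-m$ and extended by zero, define

$$(G\alpha)^u_j=q\alpha_{j+1}-\alpha_j,\qquad(G\alpha)^v_j=\frac\theta m\sum_{l=0}^{m-1}\alpha_{j-l}\qquad(j\ge-m).$$

Let $\bar\alpha_j=ar^j$ with $a=\mu/[(1-\mu)(1-qr)]$. Define the compact convex sets

$$\mathcal A=\{\alpha:0\le\alpha_{j+1}\le\alpha_j\le\bar\alpha_j\ \text{for all }j\ge-m\},\qquad\mathcal K=G(\mathcal A-\bar\alpha),$$

and the function

$$f(x)=\tfrac12\|x-x_*\|^2-\tfrac{1-\mu}2\operatorname{dist}(x-x_*,\mathcal K)^2.$$

Its gradient is $\mu(x-x_*)+(1-\mu)\Pi_{\mathcal K}(x-x_*)$. The projection $\Pi_{\mathcal K}$ is monotone and nonexpansive, and $0\in\mathcal K$. Thus $f$ is 1-smooth and $\mu$-strongly convex, with minimizer $x_*$.

The choice of $a$ gives $(1-\mu)(G\bar\alpha)^u_j=-\mu r^j$. Consequently

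$$\nabla_uf(x)=\mu u+(1-\mu)(G\alpha)^u,\tag{10}$$

where $\alpha$ is any minimizer over $\mathcal A$ of

$$\Psi(\alpha)=\tfrac12\|G\alpha\|^2+\langle G\alpha,\ x_*-G\bar\alpha-x\rangle.$$

*The support property.* Suppose that $x$ vanishes at all indices $j\ge k$, where $k\ge1$. Split a minimizer into its part $\alpha'$ on $j\le k$ and its part $\alpha''$ on $j>k$. Then $\alpha'\in\mathcal A$ and $\langle G\alpha'',x\rangle=0$. As $\alpha$ is nonnegative and nonincreasing,

$$\begin{aligned}\langle G\alpha',G\alpha''\rangle&=-q\alpha_k\alpha_{k+1}+\frac{\theta^2}{m^2}\sum_{j\le k<j'}(m-j'+j)_+\,\alpha_j\alpha_{j'}\\&\ge-\Big(q-\frac{\theta^2}2\Big(1-\frac1m\Big)\Big)\alpha_k\alpha_{k+1}.\end{aligned}$$

With $\lambda_\pm=\frac1m\sum_{l=0}^{m-1}r^{\pm l}$, direct summation gives

$$\langle G\alpha'',x_*-G\bar\alpha\rangle=\Delta\sum_{j>k}r^j\alpha_j,\qquad\Delta=\frac{q/r-1}{1-\mu}+\theta\lambda_+(b-a\theta\lambda_-).$$

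Since $\alpha_k\le ar^k$, it follows that $\Psi(\alpha')\le\Psi(\alpha)$ whenever

$$\Delta-\frac ar\Big(q-\frac{\theta^2}2\Big(1-\frac1m\Big)\Big)_+\ge0.\tag{11}$$

In that case $\alpha'$ is also a minimizer, and (10) shows that $f$ is a ladder.

*Case (a).* Take $\theta=0$ and $q=m=1$. Then (11) reads $(1-r)^2\ge\mu$.

*Case (b).* By (a) we may assume $\sigma\le2\epsilon$. Choose

$$\theta_0=\begin{cases}\sqrt2,&\zeta\le1/\sqrt2,\\ \sqrt{2(1-\zeta^2)_+}\,/\zeta,&\zeta>1/\sqrt2,\end{cases}\qquad\chi=\sqrt{1+\theta_0^2/2}.$$

Then $\theta_0\le\sqrt2$, and substitution gives $\chi-\theta_0\Phi(\zeta)=\min\{\zeta,1\}$. Set

$$m=\lceil\epsilon^{-1/2}\rceil,\qquad\eta=\sqrt{1-1/m},\qquad\theta=\theta_0/\eta,\qquad1-qr=\epsilon\chi/\eta.$$

For small $\epsilon$ we have $0\le q<1/r$. Multiply the left side of (11) by $(1-\mu)\eta/\epsilon$. Using $r^{-2}-1\ge2\sigma$, the result is at least

$$\frac{2\eta\sigma}\epsilon-\frac\chi{r^2}+2\theta_0\lambda_+\Phi(\zeta)-\frac{\theta_0^2\lambda_+\lambda_-}\chi-\frac{1/r-\theta_0^2/2}{r\chi}.$$

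Each of $1/r,\lambda_+,\lambda_-$ is $1+O(m\sigma)$, with absolute constants. The expression therefore equals

$$\frac{2\eta\sigma}\epsilon-2\big(\chi-\theta_0\Phi(\zeta)\big)+O(m\sigma)\ \ge\ \frac{2\sigma}\epsilon\big(\eta-1+C_0\sqrt\epsilon-O(m\epsilon)\big).$$

Since $1-\eta\le\sqrt\epsilon$ and $m\epsilon\le2\sqrt\epsilon$, this is nonnegative for a large enough absolute $C_0$. ∎

### D. A Hard Instance for the Whole System

**Lemma 6.** Let $s>0$ and let $p$ be a probability vector. Suppose that every client with $p(S_n)>0$ has an $\big(s\tau_n,\ e^{s\ell_n}\sqrt{p(F_n)/p(S_n)}\big)$-ladder in the class $\mathcal C$. Then $\mathcal E_{\mathcal C}(T)\ge e^{-s(T+\bar\ell)}$, even for pipelined clients.

*Proof. The losses.* First let segment $i$ be a Hilbert space with orthonormal basis $e^i_l$, indexed by *levels* $l\ge1$. Put

$$w_*^i=\sqrt{p_i}\sum_{l\ge1}e^{-sl}e^i_l,\qquad e^A_l=\big(\sqrt{p_i/p(A)}\,e^i_l\big)_{i\in A}\quad\text{when }p(A)>0.$$

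If $p(S_n)=0$, let $f_n$ be $\mu_n/2$ times the squared distance to $(w_*^{S_n},w_*^{F_n})$. Then $\nabla_uf_n=\mu_nu$.

Otherwise take one copy of the client's ladder $f$ for each $o\in\{1,\dots,\tau_n\}$. Rescale it to $\lambda^2f(\cdot/\lambda)$, with $\lambda=\sqrt{p(S_n)}\,e^{-s(o-\tau_n)}$. For $l=o+(j-1)\tau_n$, identify $u_j$ with the coordinate along $e^{S_n}_l$, and $v_j$ with the coordinate along $e^{F_n}_{l-\ell_n}$. Fix every variable of nonpositive level at its minimizing value, and do the same for all $v_j$ if $p(F_n)=0$.

Let $f_n$ be the sum of these copies, plus $\frac{\mu_n}2\|\cdot\|^2$ on the orthogonal complement of the coordinates used. Each $f_n$ belongs to $\mathcal C$ and is minimized at $(w_*^{S_n},w_*^{F_n})$, so $\delta=0$.

*Propagation.* These losses have the following property for $t\ge\bar\ell$.

(P) If $u$ is supported on levels at most $t$, and $v$ on levels at most $t-\ell_n$, then $\nabla_uf_n(u,v)$ is supported on levels at most $t+\tau_n$.

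To see this, apply Definition 2 to copy $o$ with the least $k\ge1$ such that $o+(k-1)\tau_n>t$. That level is at most $t+\tau_n$. The added quadratic terms preserve levels.

*Arbitrary methods.* We use a resisting oracle [13]. Relabel ticks by adding $\bar\ell$, and put $T'=T+\bar\ell$. Restrict segment $i$ to the span of $e^i_1,\dots,e^i_{T'}$ and the unit vector $e^i_\infty$ proportional to $\sum_{l>T'}e^{-sl}e^i_l$. This preserves the class, the minimizer, and (P) for $t+\tau_n\le T'$.

Embed each restricted segment isometrically in $\mathbb R^d$, with $d=(2N+2)(T'+1)$. Extend $f_n$ by $\frac{\mu_n}2\|\cdot\|^2$ on the complement. Choose the embeddings as the method runs. At the start of tick $l$, choose the image of $e^i_l$ orthogonal to the earlier images and to segment $i$ of every vector the method has chosen. Choose the image of $e^i_\infty$ last, orthogonal also to the output.

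A vector chosen at tick $t$ is then orthogonal to all later levels. By (P), each answer depends only on images fixed by the time it is delivered. The whole transcript therefore agrees with the final instance. The output has no component along any $e^i_\infty$, so its error is at least $e^{-sT'}\|w_*\|$. Rescaling to $\|w_*\|=1$ completes the proof. ∎

### E. Proofs of the Theorems

Lemma 3 has the following consequence. Let $A\ge1$, and suppose that at every rate $\sigma>0$ the available tolerances satisfy

$$e^{-\sigma}\psi_n\ge\psi_n^{\mathcal C}(A\sigma)\qquad\text{for all }n.\tag{12}$$

If $s<\Lambda_{\mathcal C}/A$, then (2) is infeasible at $As$, and $b_n\ge e^{-As\ell_n}\psi_n^{\mathcal C}(As\tau_n)$. So (3) holds. For pipelined clients the factor $e^{-\sigma}$ in (12) is not needed.

*Proof of Theorem 1.* For $s>\Lambda_{\mathcal Q}$, take $p$ satisfying (2) and apply Lemmas 4 and 6. Letting $s\downarrow\Lambda_{\mathcal Q}$ gives the bound on $\mathcal E_{\mathcal Q}(T)$.

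For pipelined clients, Lemma 1 allows $A=1$. For sequential clients, use $(\ln\sinh)'\ge\coth\beta$ on $(0,\beta]$. This gives (12) with $A=1+\max_n\tanh\beta_n\le1+2\kappa^{-1/2}$. ∎

*Proof of Theorem 2.* Let $\lambda=1-C_0\kappa^{-1/4}$, which is positive for large $\kappa_0$. For $s>\Lambda_{\mathcal G}/\lambda$, take $p$ satisfying (2) at $\lambda s$. Lemma 5(b) supplies the ladders required by Lemma 6 at $s$. Hence $s^*_{\mathcal G}\le\Lambda_{\mathcal G}/\lambda$.

Next, $(\ln\Phi)'\le-1/\sqrt2$ on $[0,1)$, so $e^{-\sigma}\Phi(\zeta)\ge\Phi(\zeta+\sqrt2\sigma)$. For a client with $\epsilon\le1/2$, Lemma 2(c) therefore provides a tolerance $\psi$ with

$$e^{-\sigma}\psi\ge\sinh\beta\cdot\Phi\big((1+4\epsilon)\sigma/\epsilon\big).\tag{13}$$

For $\kappa\ge4$, this is (12) with $A=1+4\kappa^{-1/2}$.

It remains to compare with $\Lambda_{\mathcal Q}$. The inequality $s^*_{\mathcal G}\le\Lambda_{\mathcal Q}$ follows from Theorem 1. For the other direction we show that $e^{-\sigma}\psi\ge\psi^{\mathcal Q}(7\sigma)$ for each client.

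- If $\epsilon\le1/2$, then $\beta\le2.2\epsilon$. Since $\Phi(\zeta)\ge(1-\zeta)_+$, the right side of (13) is at least $(1-7\sigma/\beta)_+\sinh\beta$. By convexity this is at least $\psi^{\mathcal Q}(7\sigma)$.
- If $\epsilon>1/2$, then $\beta>\ln3$ and $\ln\cosh\beta>\beta/3$. Convexity of $\ln\cosh$ gives $r\cosh\beta\ge\cosh(\beta-3\sigma)$ for $3\sigma\le\beta$. Lemma 2(b) then gives $e^{-\sigma}\psi\ge\psi^{\mathcal Q}(4\sigma)$.

Thus (12) holds with $\mathcal C=\mathcal Q$ and $A=7$. ∎

*Proof of Theorem 3.* Let $s_n$ be client $n$'s fraction in the relevant formula, and let $\bar s=\min_i\max_{n:\,i\in S_n}s_n$. By Lemma 1 or 2(a), client $n$ has positive tolerance whenever $s<s_n$.

Let $0<s<\bar s$, and let $p$ be any probability vector. Take a shallowest segment in its support, and a client training that segment with $s_n>s$. Then $p(F_n)=0<b_n^2p(S_n)$. Lemma 3 applies and gives $s^*\ge\bar s$.

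Conversely, concentrate $p$ on a segment attaining the minimum. Every client training it has $s_n\le\bar s$, and hence a $(\bar s\tau_n,0)$-ladder by Lemma 4 or 5(a). Lemma 6 gives $s^*\le\bar s$. ∎

When every untrained segment is frozen, (2) can be solved explicitly.

**Corollary 1.** Suppose that $F_n=[K]\setminus S_n$, $\kappa_n=\kappa$, $\tau_n=1$ and $\ell_n=0$ for all $n$. Let $\rho=\min_p\max_np(S_n)$, which is at least $N^*/N$. Then

$$e^{-s^*_{\mathcal Q}}=\min\Big\{1,\ \frac{\sqrt\kappa-1}{\sqrt\kappa+1}\cdot\frac{1+\sqrt{1-\rho}}{\sqrt\rho}\Big\}.$$

With $\phi=\frac{\kappa-1}{2\sqrt\kappa}\sqrt{(1-\rho)/\rho}$, as $\kappa\to\infty$,

$$s^*_{\mathcal G}=\frac{1+O(\kappa^{-1/4})}{\sqrt\kappa}\cdot\begin{cases}\sqrt{1-2\phi^2},&\phi\le1/2,\\ \sqrt2\,(1-\phi)_+,&\phi\ge1/2.\end{cases}$$

*Proof.* Averaging over clients gives $\rho\ge N^*/N$. Since $p(F_n)=1-p(S_n)$, system (2) is feasible exactly when $\psi^{\mathcal C}(s)\le\sqrt{(1-\rho)/\rho}$. Solve for the least such $s$ and apply Theorems 1 and 2. ∎

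## VI. Worked Examples

**Freezing versus pruning.** Take two segments, and let client $n$ train segment $n$. Client 2 freezes segment 1. If client 1 prunes segment 2, the masks are layered and $s^*_{\mathcal Q}=\min_n\beta_n/\tau_n$. If client 1 freezes it instead, $\Lambda_{\mathcal Q}$ is the least $s\ge0$ with

$$\sinh\big((\beta_1-s\tau_1)_+\big)\,\sinh\big((\beta_2-s\tau_2)_+\big)\le e^{s(\ell_1+\ell_2)}.$$

For equal condition numbers this is zero exactly when $\kappa\ge3+2\sqrt2$. Both systems have $N^*=1$. Pruning removes the feedback between the clients, although it may increase the residual $\delta$.

**Quadratic versus general losses.** Table I evaluates Corollary 1 as $\kappa\to\infty$ with $\phi$ fixed. A little freezing lowers the quadratic exponent at first order in $\phi$, and the general exponent only at second order. The ratio of the two exponents falls from its classical value 2 to $\sqrt2$, and stays there for $1/2\le\phi<1$.

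**Table I. Limiting values of $\sqrt\kappa\,s^*$**

| $\phi$ | 0 | 1/4 | 1/2 | 3/4 | 1 |
|---|---|---|---|---|---|
| Quadratic | 2 | 1.5 | 1 | 0.5 | 0 |
| General | 1 | 0.935 | 0.707 | 0.354 | 0 |

## VII. Conclusion

System (2) describes how masks, conditioning, computation and latency together limit collaborative training. Its solutions give hard instances, and its certificates of infeasibility give aggregation weights. The layered freezing of Co-S²P costs nothing in the exponent, while cyclic freezing can stop progress altogether.

Two gaps remain for non-layered masks: the factor $1+2\kappa^{-1/2}$ for sequential clients on quadratics, and the factor $1+O(\kappa^{-1/4})$ for general losses. We have not optimized the constant in (3), which can grow exponentially with depth. The results assume fixed masks, exact gradients and strong convexity, and the lower bounds concern deterministic methods in high dimension.
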